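# Which Sources Does the Kurtosis-Sign Contrast Recover When Its Prior Is Wrong?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kurtosis-sign contrast separates independent sources when the number of positive source kurtoses is known. We study its global maximizers when that number is wrong by any amount $k$, for noiseless whitened real mixtures with exact, nonzero cumulants of even order $r\ge4$. An explicit threshold $\tau$ determines which correctly declared sources survive: those with cumulant magnitude above $C_r\tau$ are recovered exactly, and those below $c_r\tau$ are not. The constants depend only on $r$. The threshold is at most $b/k^{r/2-1}$, where $b$ is the largest magnitude of a misdeclared cumulant, so a recovered source can be arbitrarily weaker than a misdeclared one. For $r=4$, if $k\ge2$ is the order of a Hadamard matrix, the level needed to recover all correctly declared sources lies between $b/k$ and $1.172\,b/k$.**

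***Index Terms*—Blind source separation, contrast functions, Hadamard matrices, independent component analysis, kurtosis, prior mismatch.**

## I. Introduction

Independent component analysis (ICA) seeks to restore independent sources from their linear mixtures [1]. For a real noiseless mixture, whitening and rotation produce the output

$$\mathbf y=\mathbf G\mathbf s,\tag{1}$$

where $\mathbf s\in\mathbb R^n$ holds the standardized sources and $\mathbf G$ is orthogonal. A criterion is a contrast if its global maximizers are signed permutation matrices.

Zarzoso, Phlypo and Comon [2] proved that a signed sum of output kurtoses is a contrast when the signs agree with those of the sources, and that it groups the sources by sign. Both facts hold at every even order $r\ge4$. A related result is the one-bit-matching theorem of [3]. The contrast property was later extended to weights of any magnitude, still with correct signs [4]. For equal kurtoses, even the local maximizers are now known to be separating [5], [6].

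Incorrect signs are less well understood. They are examined by simulation in [2]. The closest theoretical work is that of Xu [7], which addresses partial separation under partial matching of signs. For the criterion of [2], however, signs alone cannot decide the outcome. If two sources have kurtoses $a$ and $-b$ with $0<a<b$, and both are declared positive, the criterion equals $(a-b)(\cos^4\theta+\sin^4\theta)$. Its maximizers recover neither source.

This paper determines, up to a factor depending only on the cumulant order, how strong a correctly declared source must be to be recovered exactly. The result covers any number of sources, any error in the prior and any nonzero cumulants. It is stated in Section II, sharpened at order four in Section III and illustrated in Section IV. All statements concern exact cumulants and global maximizers.

## II. Recovery Threshold Under a Wrong Prior

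Fix an even order $r=2q\ge4$. Let $\kappa_1\ge\dots\ge\kappa_n$ be the $r$th-order source cumulants. We assume that they are nonzero and that $p$ of them are positive. The output cumulants are $\mu_i=\sum_j\kappa_jG_{ij}^r$. Given a presumed value $\hat p$ of $p$, set $\varepsilon_i=1$ for $i\le\hat p$ and $\varepsilon_i=-1$ otherwise. The criterion of [2] is

$$\Psi(\mathbf G)=\sum_i\varepsilon_i\mu_i=\sum_j\kappa_jh_j,\qquad h_j=\sum_i\varepsilon_iG_{ij}^r.\tag{2}$$

Source $j$ is *recovered* if $y_i=\pm s_j$ for some $i$ with $\varepsilon_i=\operatorname{sign}\kappa_j$. Equivalently, $h_j=\operatorname{sign}\kappa_j$. For even $r$, Propositions 1 and 2 of [2] say that every maximizer recovers every source if $\hat p=p$.

Negating all $\varepsilon_i$ and all $\kappa_j$ leaves (2) unchanged, so it suffices to treat $k=\hat p-p\ge1$. Put

$$\mathcal P=\{1,\dots,p\},\qquad\mathcal M=\{p+1,\dots,\hat p\},\qquad\mathcal N=\{\hat p+1,\dots,n\}.$$

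We call the sources in $\mathcal P\cup\mathcal N$ *correctly declared*. Those in $\mathcal M$, the $k$ weakest negative ones, are *misdeclared*. Their largest magnitude is $b=|\kappa_{\hat p}|$.

Exchanging two columns shows that, at a maximizer, $\kappa_j>\kappa_l$ implies $h_j\ge h_l$. Given a maximizer, we number sources with equal cumulants so that

$$h_1\ge\dots\ge h_n.\tag{3}$$

Finally, define

$$\nu(t)=k+\#\{j\in\mathcal P:\kappa_j\le t\},\qquad\tau=\min\{t>0:\ t\,\nu(t)^{q-1}\ge b\}.\tag{4}$$

The minimum exists because $\nu$ is nondecreasing and right-continuous. All proofs are deferred to the Appendix.

**Proposition 1:** There are constants $0<c_r\le1\le C_r$, depending only on $r$, such that every global maximizer of (2) has the following properties.

1. Every correctly declared source with $|\kappa_j|>C_r\tau$ is recovered.
2. If a correctly declared source has $|\kappa_j|<c_r\tau$, then no output equals $\pm s_j$.

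In part 2, $c_r$ may be replaced by $1$ whenever all sources in $\mathcal N$ are recovered. This holds in particular if $\hat p=n$ or $C_r\tau<b$.

*Remark:* Since $\nu\ge k$, we have $\tau\le b/k^{q-1}$. For fixed $b$, this bound decreases as the prior gets worse. The criterion penalizes each misdeclared source and lowers the penalty by spreading that source over the available outputs. When many outputs are available, little is gained by contaminating one more. Weak positive sources supply additional outputs, which is why (4) counts them.

*Remark:* The proposition applies source by source, so recovery in part 1 is exact even when weaker sources remain mixed. The constants have not been optimized, and the proof gives a large ratio $C_r/c_r$. Sources between the two levels are left undecided.

## III. Explicit Constants at Order Four

A Hadamard matrix has entries $\pm1$ and orthogonal columns. After normalization, such matrices minimize the entrywise fourth-power sum on the orthogonal group; see [8]. When one of order $k$ exists, the maximizers can be described explicitly.

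**Proposition 2:** Let $r=4$, and let $k\ge2$ be the order of a Hadamard matrix. Set $\vartheta=1$ if $k=2$ or if the misdeclared kurtoses are all equal, and $\vartheta=4-2\sqrt2<1.172$ otherwise.

1. If $\kappa_j>\vartheta b/k$ for all $j\in\mathcal P$, then
$$\max\Psi=\sum_{j\notin\mathcal M}|\kappa_j|-\frac1k\sum_{j\in\mathcal M}|\kappa_j|.\tag{5}$$
Every maximizer recovers all $n-k$ correctly declared sources. It mixes the other $k$ by a Hadamard matrix divided by $\sqrt k$.
2. If $\kappa_j<b/k$ for some $j\in\mathcal P$, then no maximizer recovers all correctly declared sources.

*Remark:* When $\vartheta=1$, the threshold is exactly $b/k$.

*Remark:* For complex sources with $\kappa_j=\operatorname{Cum}(s_j,s_j,s_j^*,s_j^*)$ and unitary $\mathbf G$, the same proof applies with $|G_{ij}|$ in place of $G_{ij}$. The Fourier matrix is a complex Hadamard matrix, so Proposition 2 then holds for every $k\ge2$.

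## IV. Worked Examples

The following examples have $r=4$. They are consequences of the propositions and involve no simulation.

First, let the positive kurtoses be $b/p,2b/p,\dots,b$, and add one source of kurtosis $-b$. Declare all sources positive, so that $k=1$. No source is stronger than the misdeclared one. From (4),

$$\frac b{1+\sqrt p}\le\tau\le\frac b{\sqrt p}.$$

By Proposition 1, every maximizer fails to recover at least $\lfloor\sqrt p\rfloor-1$ and at most $C_4\sqrt p$ of the positive sources. The recovered fraction therefore tends to one as $p$ grows.

Second, the mismatch experiment of [2] has $n=10$, $p=5$ and kurtoses $\pm2$. By Proposition 2, the exact criterion recovers eight sources for $\hat p\in\{3,7\}$ and six for $\hat p\in\{1,9\}$. The entire separation error lies in the remaining two or four outputs.

## V. Conclusions

Exact recovery by the kurtosis-sign criterion does not require a correct prior. At every even order $r\ge4$, threshold (4) decides which correctly declared sources are recovered, up to constants independent of the dimension and of the cumulants. At order four with a Hadamard number of errors $k\ge2$, the level needed to recover all of them is located within 18%. The best general constants, and the behavior of local search and of finite-sample estimates, are not settled here.

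## Appendix

Write $c_{ij}=\varepsilon_i\kappa_j=c_{ij}^+-c_{ij}^-$ for the decomposition into positive and negative parts. Put $\Psi^\pm=\sum c_{ij}^\pm G_{ij}^r$ and $B_{ij}=G_{ij}^2$. A *line* is a row or a column; every line of $\mathbf B$ sums to one. Set $\mathcal R=\mathcal P\cup\mathcal M$, $\mathcal T=\mathcal M\cup\mathcal N$, and

$$\Lambda=\sum_{j\notin\mathcal M}|\kappa_j|,\qquad e_j=\sum_{i:\,c_{ij}>0}G_{ij}^r,\qquad\pi_j=\sum_{i\in\mathcal N}B_{ij},\qquad D=|\mathcal N|-\sum_{j\in\mathcal T}e_j.$$

Source $j$ is recovered exactly when $e_j=1$. Let $\mathcal J_0$ consist of $k$ indices of $\mathcal T$ with the smallest $\pi_j$.

We repeatedly use the following decomposition at a *pivot* $(i,j)$ with $g=|G_{ij}|<1$. Put $t=1-g^2$. Let $\sqrt t\,\boldsymbol\eta^T$ be row $i$ without its $j$th entry, and let $\mathbf X$ be $\mathbf G$ without row $i$ and column $j$. Since $\mathbf X^T\mathbf X=\mathbf I-t\boldsymbol\eta\boldsymbol\eta^T$, the singular value decomposition gives

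$$\mathbf X=\mathbf Y+g\boldsymbol\xi\boldsymbol\eta^T,\tag{6}$$

where $\boldsymbol\xi,\boldsymbol\eta$ are unit vectors, $\mathbf Y\boldsymbol\eta=\mathbf0$, and $\mathbf Y\pm\boldsymbol\xi\boldsymbol\eta^T$ are orthogonal. The *completion* of an orthogonal matrix of order $n-1$ is obtained by reinserting row $i$ and column $j$, with a one at the pivot and zeros in their other positions.

### A. Preliminary Bounds

**Lemma 1:** Every orthogonal $\mathbf G$ satisfies

$$0\le\sum_{j\in\mathcal J_0}\pi_j\le D,\tag{7}$$

$$\Lambda-\Psi^+\ge\sum_{j\in\mathcal P}\kappa_j(1-e_j)+\sum_{j\in\mathcal N}(|\kappa_j|-b)(1-e_j)+bD\ge0.\tag{8}$$

At a maximizer,

$$(\Lambda-\Psi^+)+\Psi^-\le3b/2,\tag{9}$$

so $D\le3/2$. Moreover, at a maximizer some $j\ge\hat p$ has $\pi_j<20/21$.

*Proof:* The numbers $\pi_j$, $j\in\mathcal T$, lie in $[0,1]$ and sum to at most $|\mathcal N|$. A sum with such weights is at most the sum of its $|\mathcal N|$ largest nonnegative terms. Hence

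$$\sum_{\mathcal T}e_j\le\sum_{\mathcal T}\pi_j\cdot\pi_j\le\sum_{\mathcal T\setminus\mathcal J_0}\pi_j\le|\mathcal N|-\sum_{\mathcal J_0}\pi_j,$$

which is (7). Inequality (8) follows from $\Psi^+=\sum|\kappa_j|e_j$ and $|\kappa_j|\le b$ on $\mathcal M$.

The Hartley matrix [9], with entries $U_{\alpha\beta}=(\cos\theta+\sin\theta)/\sqrt k$ at $\theta=2\pi\alpha\beta/k$, is orthogonal. We have $k^2U_{\alpha\beta}^4=\frac32+2\sin2\theta-\frac12\cos4\theta$. Along a row, the sines sum to zero and the cosines to $0$ or $k$. Thus $\sum U_{\alpha\beta}^r\le3/2$, and comparison with $\mathbf I_p\oplus\mathbf U\oplus\mathbf I_{n-\hat p}$ gives (9).

Suppose now that $\pi_j\ge1-\delta$ for all $j\ge\hat p$, with $\delta=1/21$. We have $D\ge\sum_{j\ge\hat p}(\pi_j-e_j)$. Call one of these $|\mathcal N|+1$ columns *light* if $B_{ij}\le3/4$ for all $i\in\mathcal N$. Entries above $3/4$ occupy distinct rows, so a light column exists.

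Every light column has $e_j\le5/8$. If there is only one, every row of $\mathcal N$ has an entry above $3/4$ in another column, so the light column has $e_j\le1/4$. In either case, one or two columns together contribute at least $3/4-2\delta$ to the sum.

Each remaining column contributes at least $\pi_j(1-\pi_j)$. Since $\sum_{j\ge\hat p}(1-\pi_j)\ge1$, these contribute at least $(1-\delta)(1-2\delta)$ in total. Therefore $D\ge7/4-5\delta>3/2$, a contradiction. ∎

**Lemma 2:** There is $K_0=K_0(r)\ge1$ such that every maximizer recovers every source with $|\kappa_j|>K_0b$.

*Proof:* Let $j$ be an unrecovered source of largest magnitude $L=|\kappa_j|$, and suppose that $\delta=2b/L\le1/3$. Then $j\notin\mathcal M$, and (8), (9) give $1-e_j\le\delta$. Pivot on the largest $|G_{ij}|$ with $c_{ij}>0$. Since $e_j\le g^2$, we have $0<t\le\delta$. Row $i$ vanishes in all recovered columns, so $\boldsymbol\eta$ is supported on columns with cumulant magnitude at most $L$.

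Let $\mathbf G_\pm$ be the completions of $\mathbf Y\pm\boldsymbol\xi\boldsymbol\eta^T$. The two pivot lines contribute $L$ to $\Psi^+(\mathbf G_\pm)$, and at most $L(g^r+2t^q)\le L(1-t)$ to $\Psi^+(\mathbf G)$. By (6) and convexity,

$$\tfrac{1+g}2\Psi^+(\mathbf G_+)+\tfrac{1-g}2\Psi^+(\mathbf G_-)\ge\Psi^+(\mathbf G)+Lt.$$

Lemma 1 gives $\Psi^+(\mathbf G_-)\le\Lambda\le\Psi^+(\mathbf G)+\delta L$. As $1-g\le t$, it follows that

$$\Psi^+(\mathbf G_+)-\Psi^+(\mathbf G)\ge(1-\delta)Lt.$$

Minkowski's inequality gives $\Psi^-(\mathbf G_+)^{1/r}\le\Psi^-(\mathbf G)^{1/r}+tL^{1/r}$. Using $\Psi^-(\mathbf G)\le\delta L$ and $t\le\delta^{1/r}$, we obtain

$$\Psi^-(\mathbf G_+)-\Psi^-(\mathbf G)\le r2^{r-1}\delta^{1-1/r}Lt.$$

If $\delta$ is below a constant depending only on $r$, then $\Psi(\mathbf G_+)>\Psi(\mathbf G)$, which is impossible. ∎

### B. Spreading the Cost of an Extraction

The next lemma isolates one source and distributes the resulting perturbation at random over many columns. The largest-entry pivot in Step 3 is a weighted form of the one used for equal kurtoses in [6]. Tests by plane rotations, as in Step 1, are classical in stability analysis; compare [10].

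**Lemma 3:** There are $m_0\ge4$ and $K_1\ge1$, depending only on $r$, with the following property. Let $\mathbf G$ maximize a criterion of the form (2). Let $\sigma>0$ and $m\ge m_0$, and assume that

- $|\kappa_j|\le\sigma m^{q-1}$ for all $j$;
- $\kappa_jh_j\le\sigma$ on a set $\mathcal J$ of $m$ columns;
- $c_{ij}\le\sigma$ whenever $|G_{ij}|=1$.

Then $c_{ij}\le K_1\sigma$ for all $i,j$.

*Proof:* Below, $C$ denotes constants depending only on $r$. Put $\phi=\max c_{ij}^+G_{ij}^{r-2}$. Let $\rho$ be the largest line sum of the array $(c_{ij}^-G_{ij}^r)$, and let $mu$ be the largest line sum of $(c_{ij}^-G_{ij}^{r-2})$.

*Step 1: a bound on $u$.* The second derivative of $\Psi$ under a rotation of rows $i,l$ is nonpositive, so

$$\sum_j(c_{ij}G_{ij}^r+c_{lj}G_{lj}^r)\ge(r-1)\sum_j(c_{ij}G_{ij}^{r-2}B_{lj}+c_{lj}G_{lj}^{r-2}B_{ij}).$$

If row $i$ attains $\rho$, the left side is at most $2\phi-\rho$. Summing over $l\ne i$ yields $(n-1)(\rho-2\phi)\le2(r-1)mu$. If a column attains $\rho$, rotate columns instead. Since $n\ge m$, in both cases $\rho\le2\phi+4ru$.

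Splitting a line according to whether $B_{ij}\le A/m$ gives $u\le A^{q-2}\sigma+\rho/A$. Hence

$$u\le2A^{q-2}\sigma+4\phi/A\qquad\text{for every }A\ge8r.\tag{10}$$

*Step 2: a random competitor.* Take any pivot $(i,j)$ with $g<1$. Let $V$ be the space of vectors $\mathbf v$ supported on $\mathcal J$ with $v_j=(\mathbf G\mathbf v)_i=0$. Its dimension satisfies $d\ge m-2\ge m/2$. Draw $\mathbf v$ uniformly from its unit sphere and put $\mathbf w=\mathbf G\mathbf v$. After dropping the zero coordinates $v_j$ and $w_i$, we have $\mathbf v\perp\boldsymbol\eta$ and $\mathbf w=\mathbf Y\mathbf v$.

The matrix

$$\mathbf O=\mathbf I-(1-g)(\boldsymbol\eta\boldsymbol\eta^T+\mathbf v\mathbf v^T)+\sqrt t\,(\boldsymbol\eta\mathbf v^T-\mathbf v\boldsymbol\eta^T)$$

is a plane rotation. Therefore $(\mathbf Y+\boldsymbol\xi\boldsymbol\eta^T)\mathbf O=\mathbf X+\boldsymbol\Delta$ is orthogonal, where

$$\boldsymbol\Delta=\sqrt t\,(\boldsymbol\xi\mathbf v^T-\mathbf w\boldsymbol\eta^T)-(1-g)\mathbf w\mathbf v^T.$$

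For real $c,x,\delta$, convexity and the binomial formula give

$$c[(x+\delta)^r-x^r]\ge rcx^{r-1}\delta-2^rc^-(x^{r-2}\delta^2+\delta^r).\tag{11}$$

We apply (11) to every entry of $\mathbf X+\boldsymbol\Delta$ and take expectations.

For the linear terms, put $H_{\alpha\beta}=c_{\alpha\beta}G_{\alpha\beta}^{r-1}$ and let $\boldsymbol\Pi$ be the orthogonal projector onto $V$. Their expected sum is

$$-r(1-g)\,\mathrm E[\mathbf w^T\mathbf H\mathbf v]=-\frac{r(1-g)}d\operatorname{tr}(\mathbf G^T\mathbf H\boldsymbol\Pi).$$

The submatrix of $\mathbf H$ with columns in $\mathcal J$ has operator norm at most $\phi\sqrt m+mu$. Indeed, its $c^+$ part has Frobenius norm at most $\phi\sqrt m$, and its $c^-$ part has absolute line sums at most $mu$. The diagonal entries of $\mathbf G^T\mathbf H$ are $\kappa_\beta h_\beta$, and $V$ has codimension at most two in $\mathbb R^{\mathcal J}$. The trace is thus at most $m\sigma+2(\phi\sqrt m+mu)$. The expected linear sum is consequently at least $-4rt(\sigma+u+\phi/\sqrt m)$.

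For the other terms, put $\bar v_\beta=\mathrm E\,v_\beta^2$ and $\bar w_\alpha=\mathrm E\,w_\alpha^2$. Each family sums to one and is bounded by $1/d$. Every linear form $f$ of a uniform spherical vector satisfies $\mathrm E f^{2l}\le(2l-1)!!\,(\mathrm E f^2)^l$. The inequalities of Minkowski and Cauchy–Schwarz then give

$$(\mathrm E\,\Delta_{\alpha\beta}^r)^{1/q}\le Ct\,\gamma_{\alpha\beta},\qquad\gamma_{\alpha\beta}=\xi_\alpha^2\bar v_\beta+\bar w_\alpha\eta_\beta^2+\bar w_\alpha\bar v_\beta.$$

Here $\sum\gamma_{\alpha\beta}=3$ and $\gamma_{\alpha\beta}\le(\xi_\alpha^2+\eta_\beta^2+\bar w_\alpha)/d\le3/d$. It follows that

$$\sum c_{\alpha\beta}^-X_{\alpha\beta}^{r-2}\,\mathrm E\,\Delta_{\alpha\beta}^2\le Ct\,\frac{mu}d\le Ctu,$$

$$\sum c_{\alpha\beta}^-\,\mathrm E\,\Delta_{\alpha\beta}^r\le Ct^q\sigma m^{q-1}d^{1-q}\le Ct\sigma.$$

The completion of $\mathbf X+\boldsymbol\Delta$ cannot improve on $\mathbf G$. Combining these estimates, we obtain

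$$c_{ij}(1-g^r)\le\sum_{\beta\ne j}c_{i\beta}G_{i\beta}^r+\sum_{\alpha\ne i}c_{\alpha j}G_{\alpha j}^r+t\Omega,\tag{12}$$

where $\Omega=C_*(\sigma+u+\phi/\sqrt m)$ and $C_*\ge1$ depends only on $r$. Each of the two sums is at most $\phi t$.

*Step 3: closing the estimates.* We claim that $\phi\le2\Omega$. This is clear if $\phi\le\sigma$. Otherwise, take a pivot attaining $\phi$. It has $c_{ij}=|\kappa_j|$, and $0<g<1$ by the third assumption. The left side of (12) is at least $\phi t(1+g^{-2})$.

If $g^2\le2/3$, this is at least $5\phi t/2$, and the claim follows. If $g^2>2/3$, then $t<g^2/2$, so the column sum in (12) is at most $|\kappa_j|t^q\le\phi t/2$. The left side is at least $2\phi t$, and the claim follows again.

Choose $A\ge8r$ and $m_0\ge4$ with $2C_*(4/A+m_0^{-1/2})\le1/2$. The claim and (10) give $\phi\le C\sigma$, and then $u,\Omega\le C\sigma$. At any pivot with $g<1$ and $c_{ij}>0$, inequality (12) and $1-g^r\ge t$ now yield $c_{ij}\le2\phi+\Omega\le C\sigma$. Entries of modulus one are covered by assumption. ∎

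### C. Proof of Proposition 1

*Part 1.* Put $\nu_0=\nu(\tau)$, so that $b\le\tau\nu_0^{q-1}$. If $\nu_0<4m_0$, Lemma 2 proves the assertion with constant $K_0(4m_0)^{q-1}$.

Assume $\nu_0\ge4m_0$ and set $\sigma=6^qK_0\tau$. We first find a set $\mathcal J$ of $m\ge\nu_0/4$ columns with $\kappa_jh_j\le\sigma$.

If $k\le\nu_0/2$, take $\mathcal J=\{j\in\mathcal P:\kappa_j\le\tau\}$. Otherwise $k>8$, and we take $\mathcal J=\{j\in\mathcal J_0:\pi_j\le3/k\}$. By (7) and $D\le3/2$, this set has at least $k/2$ elements. Its sources are not recovered, since $e_j\le\pi_j<1$. Lemma 2 then gives

$$\kappa_jh_j\le|\kappa_j|\pi_j^q\le K_0b(6/\nu_0)^q\le\sigma.$$

Delete the row and column of each recovered source with $|\kappa_j|>\sigma$. No column of $\mathcal J$ is deleted, and the remaining orthogonal matrix maximizes the remaining criterion. By Lemma 2, its cumulants satisfy

$$|\kappa_j|\le\max(\sigma,K_0b)\le\sigma m^{q-1}.$$

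Its entries of modulus one have $c_{ij}\le\sigma$ by construction. Lemma 3 shows that all remaining coefficients satisfy $c_{ij}\le K_1\sigma$.

At least $k$ rows of $\mathcal R$ remain. Hence every $j\in\mathcal P$ with $\kappa_j>K_1\sigma$ was deleted, and is recovered. For $j\in\mathcal N$ with $|\kappa_j|>K_1\sigma$, either column $j$ or all rows of $\mathcal N$ were deleted. In the latter case, $|\mathcal N|$ columns have $h_l=-1$, and (3) places $j$ among them. Part 1 follows with $C_r=K_0\max\{(4m_0)^{q-1},6^qK_1\}$.

*Part 2.* Sources in $\mathcal N$ have $|\kappa_j|\ge b\ge\tau$. It thus suffices to consider $l\in\mathcal P$ such that some output equals $\pm s_l$.

If $h_l=-1$, then (3) would give more than $|\mathcal N|$ orthonormal columns supported on the rows of $\mathcal N$. So $h_l=1$, and by (3) all sources $j\le l$ are recovered.

Let $\mathcal R_0$ be the rows of $\mathcal R$ not occupied by recovered sources, and put $n_0=|\mathcal R_0|$. Then $k\le n_0\le\nu(\kappa_l)$, so (4) gives

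$$\tau\le\max(\kappa_l,\,bn_0^{1-q}).\tag{13}$$

Suppose first that all sources in $\mathcal N$ are recovered. Column $\hat p$ is then supported on $\mathcal R_0$, so $h_{\hat p}\ge n_0^{1-q}$. Columns $l$ and $\hat p$ have disjoint supports. Rotating them by $\theta$ changes $\Psi$ by $-q\theta^2(\kappa_l-bh_{\hat p})+O(\theta^4)$. Therefore

$$\kappa_l\ge bn_0^{1-q},\tag{14}$$

and (13) gives $\kappa_l\ge\tau$. This proves the version with constant one.

It remains to treat $\kappa_l<\tau$. Some source in $\mathcal N$ is then unrecovered, so part 1 gives $b\le C_r\tau$. By (13), $\tau\le bn_0^{1-q}$, and hence $n_0\le C_r$.

Lemma 1 provides $j\ge\hat p$ with $\sum_{i\in\mathcal R_0}B_{ij}>1/21$. Choose $i\in\mathcal R_0$ with $B_{ij}\ge1/(21C_r)$. Row $i$ and the row carrying $s_l$ have disjoint supports, and rotating them shows as above that $\kappa_l+\mu_i\ge0$. The positive terms of $\mu_i$ come from unrecovered sources, so they sum to at most $\kappa_l$. Thus

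$$2\kappa_l\ge|\kappa_j|B_{ij}^q\ge b(21C_r)^{-q}\ge\tau(21C_r)^{-q}.$$

Part 2 follows with $c_r=\frac12(21C_r)^{-q}$. ∎

### D. Proof of Proposition 2

We need a scalar inequality. Write $x_+=\max(x,0)$.

**Lemma 4:** Let $0<f\le1$, $\bar f=1-f$ and $\lambda=\max(f,1-2\bar f^2)$. If $x_i\ge0$ and $\sum x_i\le1$, then

$$f^2-\sum_i(x_i-\bar f)_+^2\le\lambda\Big(1-\sum_ix_i^2\Big).$$

*Proof:* Put $\psi(x)=\lambda x^2-(x-\bar f)_+^2$. We must show that $\sum\psi(x_i)\le\lambda-f^2$. The ratio $\psi(x)/x$ tends to zero at the origin, and has derivative $\lambda-(1-\bar f^2/x^2)_+\ge0$ on $(0,1/2]$. Hence $\sum\psi(x_i)\le\psi(t)+\psi(1-t)$ for $t=\min(1/2,1-\max x_i)$. It remains to prove

$$f^2-(t-\bar f)_+^2-(f-t)_+^2\le2\lambda t(1-t),\qquad0\le t\le1/2.$$

If $t\ge\bar f$, the left side equals $2t(1-t)-\bar f^2\le2t(1-t)(1-2\bar f^2)$. If $t\ge f$, it is at most $f^2\le2ft(1-t)$. For $0<t\le\min(f,\bar f)$, the inequality reads $2f-t\le2\lambda(1-t)$. This is affine in $t$. It holds at zero, and at the other endpoint by the preceding cases. The case $t=0$ is immediate. ∎

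Observe that $\lambda/f=\max(1,\,4-2f-1/f)\le4-2\sqrt2$, and that $\lambda/f=1$ for $f\in\{1/2,1\}$.

Now let $\mathbf G$ be a maximizer. For $j\in\mathcal J_0$, expanding the square gives

$$\sum_{i\in\mathcal R}B_{ij}^2=\frac1k-\frac{2\pi_j}k-\Gamma_j,\qquad\Gamma_j=\frac p{k^2}-\sum_{i\in\mathcal R}\Big(B_{ij}-\frac1k\Big)^2.\tag{15}$$

Take a nonempty $\mathcal S\subseteq\mathcal J_0$ and put $f=|\mathcal S|/k$. Every row satisfies $\sum_{j\in\mathcal S}(1/k-B_{ij})\ge\sum_{l\in\mathcal P}B_{il}-\bar f$. The function $(x-\bar f)_+^2$ is superadditive on $[0,\infty)$, so Cauchy–Schwarz gives

$$\sum_{j\in\mathcal S}\Big(B_{ij}-\frac1k\Big)^2\ge\frac1{fk}\sum_{l\in\mathcal P}(B_{il}-\bar f)_+^2.$$

Summing over $i\in\mathcal R$ and applying Lemma 4 to each column of $\mathcal P$, we get

$$\sum_{j\in\mathcal S}\Gamma_j\le\frac\lambda{fk}\sum_{l\in\mathcal P}(1-e_l).\tag{16}$$

The magnitudes on $\mathcal M$ are the $k$ smallest on $\mathcal T$. They can therefore be relabeled as $b_j$, $j\in\mathcal J_0$, with $b_j\le\min(b,|\kappa_j|)$. Apply (16) to $\mathcal S=\mathcal J_0$ if they are all equal, and to $\mathcal S=\{j:\Gamma_j>0\}$ otherwise. This yields

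$$\sum_{j\in\mathcal J_0}b_j\Gamma_j\le\frac{\vartheta b}k\sum_{l\in\mathcal P}(1-e_l),$$

which is trivial if $\mathcal S$ is empty.

Let $Z\ge0$ be the part of $\Psi^-$ indexed by $\mathcal R\times(\mathcal T\setminus\mathcal J_0)$. Then $\Psi^-\ge Z+\sum_{\mathcal J_0}b_j\sum_{i\in\mathcal R}B_{ij}^2$. Together with (8) and (15), this gives

$$\Lambda-\frac1k\sum_{\mathcal M}|\kappa_j|-\Psi\ \ge\ \sum_{\mathcal P}\Big(\kappa_l-\frac{\vartheta b}k\Big)(1-e_l)+b\Big(D-\frac2k\sum_{\mathcal J_0}\pi_j\Big)+Z.$$

Under the hypothesis of part 1, the three terms on the right are nonnegative, by (7) and $k\ge2$. A normalized Hadamard block on $\mathcal M$, with the identity elsewhere, attains (5). So all three terms vanish at $\mathbf G$.

Vanishing of the first shows that all sources in $\mathcal P$ are recovered. From $Z=0$ we get $\pi_j=1$ on $\mathcal T\setminus\mathcal J_0$, and hence $\pi_j=0$ on $\mathcal J_0$. The second term then gives $D=0$, so every row of $\mathcal N$ has an entry of modulus one. By (3), these entries lie in the columns of $\mathcal N$.

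Each column of the remaining $k\times k$ orthogonal block has fourth-power sum at least $1/k$. Equality in (5) forces all its entries to have modulus $k^{-1/2}$. This proves part 1.

For part 2, if a maximizer recovers all correctly declared sources, then (14) holds with $n_0=k$ for every $l\in\mathcal P$. Thus $\kappa_l\ge b/k$. ∎

## References

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[2] V. Zarzoso, R. Phlypo, and P. Comon, "A contrast for independent component analysis with priors on the source kurtosis signs," *IEEE Signal Process. Lett.*, vol. 15, 2008.

[3] Z.-Y. Liu, K.-C. Chiu, and L. Xu, "One-bit-matching conjecture for independent component analysis," *Neural Comput.*, vol. 16, no. 2, pp. 383–399, 2004.

[4] V. Zarzoso, P. Comon, and R. Phlypo, "A contrast function for independent component analysis without permutation ambiguity," *IEEE Trans. Neural Netw.*, vol. 21, no. 5, 2010.

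[5] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), Dec. 2024, modified Jul. 2026.

[6] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[7] L. Xu, "One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics," *Neural Comput.*, vol. 19, no. 2, 2007.

[8] T. Banica and I. Nechita, "Almost Hadamard matrices: The case of arbitrary exponents," *Discrete Appl. Math.*, vol. 161, no. 16–17, pp. 2367–2379, 2013.

[9] R. N. Bracewell, "Discrete Hartley transform," *J. Opt. Soc. Amer.*, vol. 73, no. 12, pp. 1832–1835, 1983.

[10] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Process.*, vol. 44, no. 12, pp. 3017–3030, 1996.
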